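\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}{Definition}[section]

\newcommand{\br}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the proximal-subgradient-d.c.\ algorithm
in homogeneous single-ratio fractional programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Huang, Yang and Huang introduced the algorithms PS-DCA and PSA for minimizing a ratio of two positively homogeneous convex functions. Their main theorem states that all accumulation points of the iterates are critical, and that the iterates either converge or accumulate on a continuum. We give a short, self-contained proof. By homogeneity, criticality can be tested in one fixed compact set, the subdifferential of the numerator at the origin. It is therefore enough to show that one a priori bounded residual tends to zero, and this follows from a single inner product. For the criticality statement we need only a positive lower bound on the step sizes. We also obtain, in a few lines each, their finiteness theorem for the critical points of the generalized graph Fourier mode problem and a stronger form of their global convergence result: for a polyhedral numerator and any admissible denominator, the iterates are eventually constant.

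\medskip
\noindent{\bf key words:} Single-ratio fractional programming, positive homogeneity, proximal algorithm, finite termination, generalized graph Fourier mode problem
\end{abstract}

\section{Introduction}

Balanced graph cuts and graph Fourier modes both lead to the fractional program
\[
P:\qquad \min_{x\in\Omega}E(x):=\frac{T(x)}{B(x)},\qquad
\Omega:=\{x\in\br^n\mid B(x)>0\}.
\]
Throughout, as in \cite{QHYH}, the functions $T,B:\br^n\to[0,\infty)$ are convex and positively homogeneous of degree one, their only common zero is the origin, and $\Omega\neq\emptyset$.

For this problem Qi, Huang, Yang and Huang \cite{QHYH} proposed PS-DCA. Each iteration takes a proximal-subgradient step, tries to improve it by one step of the d.c.\ algorithm (DCA) from the origin, and normalizes the result. Without the DCA step the method is called PSA. Their main theorem \cite[Theorem 5.3]{QHYH} says that, under bounds on the parameters, every accumulation point is critical, and the iterates either converge or accumulate on a continuum. They also prove that the generalized graph Fourier mode problem has finitely many critical points when its numerator has finitely many zeros on the sphere \cite[Theorem 6.1]{QHYH}. In that case the whole sequence converges.

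The closest earlier results concern iterations without the DCA step. Bresson et al.\ \cite{BLUB} treated PSA for the ratio cut functional with a particular step size. They proved that the solution of the proximal subproblem depends continuously on its data and that the set-valued iteration map is closed. Jost, Setzer and Hein \cite{JSH} placed that method and the inverse power method of \cite{HB} in a common family. They argue that an accumulation point must solve its own subproblem, which again rests on a closedness property of the iteration. The proof in \cite{QHYH} also passes to the limit in the subproblem and then identifies fixed points with critical points. To reach that stage it uses the general descent theorem for DCA, conjugate functions, nonexpansiveness of the proximal operator, and a positive lower bound for $B$ along the candidate points.

In this paper we avoid the limiting subproblem and all of this preparation. A point $x$ is critical as soon as $E(x)v\in\partial T(0)$ for some $v\in\partial B(x)$. The proximal step supplies an element $u^k$ of this fixed set, so we only have to show that $E(x^k)v^k-u^k\to0$. For this purpose the candidate points need not be shown to converge, or even to be bounded. The DCA step is then handled by one line of inequalities. The same residual shows that the algorithm terminates whenever $T$ is polyhedral, which gives global convergence for graph Fourier modes with no assumption on the zeros of $T$.

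The ingredients are known, and our contribution is the shorter route through them. Lemma \ref{lem:euler} is Euler's identity, used in this setting in \cite{HB,JSH}. Inequality \eqref{eq:descent} is the energy inequality of \cite[Lemma 1]{BLUB}, and bounding a subgradient residual by the decrease of the objective is customary for descent methods \cite{ABS}. The connectedness argument is due to Ostrowski \cite{Ost}. The proof of Theorem \ref{thm:finite} adapts the observation of Bungert et al.\ \cite[Proposition 2.9]{BBCN} that nonlinear eigenvectors give subgradients of minimal norm. Finite termination on polyhedral data is known for other methods: for DCA \cite{PL}, for a linear programming recursion on the sphere \cite{TV}, and, by recent work of Chen, Pan and Qi \cite{CPQ}, for a proximal method whose subproblems are posed on tangent spaces of the sphere.

Section \ref{sec:prelim} contains the preliminaries and Section \ref{sec:alg} recalls the algorithms. The main theorem is proved in Section \ref{sec:conv}. Section \ref{sec:gfm} treats graph Fourier modes, and Section \ref{sec:concl} concludes.

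\section{Notations and preliminaries}\label{sec:prelim}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\cS$ for the unit sphere. A finite convex function $f$ on $\br^n$ is continuous, and its subdifferential
\[
\partial f(x):=\{v\mid f(y)\ge f(x)+\ip{v}{y-x},\ \forall y\in\br^n\}
\]
is nonempty and closed \cite[Theorems 10.1 and 23.4]{Rock}. For $\mu>0$, the point $\prox_{\mu f}(p)$ is the unique minimizer of $\mu f+\frac12\|\cdot-p\|^2$. Its optimality condition is \cite[Theorem 6.39]{Beck}
\begin{equation}\label{eq:prox}
z=\prox_{\mu f}(p)\iff p-z\in\mu\,\partial f(z).
\end{equation}
Let $M$ be the maximum of $\max\{T,B\}$ on $\cS$, so that $T(x),B(x)\le M\|x\|$ for all $x$.

\begin{de}[\cite{QHYH}]
A critical point of Problem $P$ is a point $x\in\cS\cap\Omega$ such that $E(x)\partial B(x)\cap\partial T(x)\neq\emptyset$.
\end{de}

\begin{lem}[Euler's identity]\label{lem:euler}
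Let $f\in\{T,B\}$. Then $\partial f(0)=\{v\mid\ip{v}{y}\le f(y),\ \forall y\}$ and
\begin{equation}\label{eq:euler}
\partial f(x)=\{v\in\partial f(0)\mid\ip{v}{x}=f(x)\},\qquad\forall x\in\br^n.
\end{equation}
Every subgradient of $f$ has norm at most $M$. In particular, $\partial f(0)$ is compact.
\end{lem}

\begin{proof}
The first formula holds because $f(0)=0$. If $v\in\partial f(x)$, the subgradient inequality at $y=0$ and at $y=2x$ gives $\ip{v}{x}=f(x)$. For any $v$ satisfying this equality, the subgradient inequality reads $f(y)\ge\ip{v}{y}$. This proves \eqref{eq:euler}. Finally, $\|v\|^2\le f(v)\le M\|v\|$ for $v\in\partial f(0)$.
\end{proof}

\section{The algorithms PS-DCA and PSA}\label{sec:alg}

Algorithm \ref{alg} is the method of \cite{QHYH}, with the quadratic terms that cancel in its acceptance test omitted. The subgradients $v^k$ and $w^k$ may be chosen arbitrarily. PSA is the same iteration with $y^k=l^k$ at every step. All statements and proofs below cover both methods; for PSA, no $t^k$ is ever accepted and conditions on $\rho_k$ are void.

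\begin{algorithm}[H]
\caption{PS-DCA for Problem $P$}\label{alg}
\begin{algorithmic}[1]
\State Fix $x^0\in\cS\cap\Omega$ and $\epsilon'>0$.
\For{$k=0,1,\dots$}
\State Choose $\lambda_k,\rho_k>0$, $v^k\in\partial B(x^k)$ and $w^k\in\partial B(0)$.
\State $l^k=\prox_{\lambda_kT}\big(x^k+\lambda_kE(x^k)v^k\big)$.
\State $t^k=\prox_{T/\rho_k}\big(E(l^k)w^k/\rho_k\big)$.
\State If $E(l^k)B(t^k)-T(t^k)>\epsilon'$, \emph{accept} $t^k$ and set $y^k=t^k$. Otherwise set $y^k=l^k$.
\State $x^{k+1}=y^k/\|y^k\|$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $e_k:=E(x^k)$. By \eqref{eq:prox}, lines 4 and 5 say that
\begin{gather}
l^k=x^k+\lambda_kr^k,\quad\text{where } r^k:=e_kv^k-u^k\ \text{ for some } u^k\in\partial T(l^k),\label{eq:l}\\
\rho_kt^k\in E(l^k)w^k-\partial T(t^k).\label{eq:t}
\end{gather}
We call $r^k$ the residual.

\section{Convergence analysis of PS-DCA and PSA}\label{sec:conv}

We first bound the residual by the decrease $\delta_k:=e_k-e_{k+1}$ of the objective. Let $R:=M(1+e_0)$.

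\begin{lem}[Monotonicity and residual bound]\label{lem:main}
The iteration is well defined, and for every $k$ we have $e_{k+1}\le E(l^k)\le e_k$ and
\begin{gather}
\|r^k\|^2\le M(\lambda_k^{-1}+R)\,\delta_k,\label{eq:res}\\
\epsilon'\rho_k<MR\,\delta_k\quad\text{if $t^k$ is accepted.}\label{eq:acc}
\end{gather}
\end{lem}

\begin{proof}
Suppose $x^k\in\cS\cap\Omega$. Lemma \ref{lem:euler} gives
\[
\ip{r^k}{l^k}\le e_kB(l^k)-T(l^k),\qquad
\ip{r^k}{x^k}\ge e_kB(x^k)-T(x^k)=0.
\]
Subtracting and using \eqref{eq:l}, we get
\begin{equation}\label{eq:descent}
\lambda_k\|r^k\|^2\le e_kB(l^k)-T(l^k).
\end{equation}
If $B(l^k)=0$, then $r^k=0$ and $l^k=x^k\in\Omega$, which is absurd. Hence $l^k\in\Omega$ and $E(l^k)\le e_k$. If $t^k$ is accepted, then $0\le T(t^k)<E(l^k)B(t^k)$, so $t^k\in\Omega$ and $E(t^k)<E(l^k)$. Whether or not $t^k$ is accepted, $x^{k+1}\in\cS\cap\Omega$ and $e_{k+1}\le E(l^k)$. The first assertions follow by induction.

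Since all subgradients have norm at most $M$, \eqref{eq:l} and \eqref{eq:t} now give $\|r^k\|\le R$ and $\rho_k\|t^k\|\le R$. The right side of \eqref{eq:descent} is therefore
\[
(e_k-E(l^k))B(l^k)\le\delta_kM(1+\lambda_kR),
\]
which proves \eqref{eq:res}. For an accepted $t^k$,
\[
\epsilon'<(E(l^k)-e_{k+1})B(t^k)\le\delta_kMR/\rho_k,
\]
which proves \eqref{eq:acc}.
\end{proof}

Thus $e_k$ decreases to a limit $e_*\ge0$, and $\delta_k\to0$. The following theorem contains \cite[Theorem 5.3]{QHYH}, where all three bounds on the parameters are assumed for both parts.

\begin{thm}\label{thm:main}
Let $\{x^k\}$ be generated by PS-DCA or PSA with $\inf_k\lambda_k>0$.
\begin{enumerate}
\item[(1)] Every accumulation point of $\{x^k\}$ is a critical point of Problem $P$.
\item[(2)] Suppose also that $\sup_k\lambda_k<\infty$ and $\inf_k\rho_k>0$. Then either $\{x^k\}$ converges, or its accumulation points form a compact connected subset of $\cS\cap\Omega$ that has no isolated point and has the cardinality of the continuum.
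\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:res}, $r^k\to0$.

(1) Let $x^*\in\cS$ be an accumulation point, and take a subsequence along which $x^k\to x^*$ and $v^k\to v^*\in\partial B(0)$. Letting $k\to\infty$ in $T(x^k)=e_kB(x^k)$, $\ip{v^k}{x^k}=B(x^k)$ and $e_kv^k-r^k\in\partial T(0)$ gives
\[
T(x^*)=e_*B(x^*),\qquad \ip{v^*}{x^*}=B(x^*),\qquad e_*v^*\in\partial T(0).
\]
As $T$ and $B$ have no common zero on $\cS$, the first relation shows that $x^*\in\Omega$ and $E(x^*)=e_*$. By \eqref{eq:euler}, the three relations give $v^*\in\partial B(x^*)$ and $e_*v^*\in\partial T(x^*)$. So $x^*$ is critical.

(2) By \eqref{eq:acc}, only finitely many $t^k$ are accepted. For all large $k$, therefore, $x^{k+1}$ is the point of $\cS$ nearest to $l^k$, and
\[
\|x^{k+1}-x^k\|\le2\|l^k-x^k\|=2\lambda_k\|r^k\|\to0.
\]

The rest is Ostrowski's argument, included for completeness. The set $C$ of accumulation points is nonempty and compact, $\mathrm{dist}(x^k,C)\to0$, and $C\subseteq\cS\cap\Omega$ by (1). Suppose $C$ were the union of two nonempty compact sets at distance $3\eta>0$. Eventually every iterate is within $\eta$ of one of them and every step is shorter than $\eta$. The iterates then stay near the same set and cannot accumulate on the other, a contradiction. Hence $C$ is connected. If $C$ is a single point, $\{x^k\}$ converges. Otherwise, for each $a\in C$, the function $x\mapsto\|x-a\|$ maps $C$ onto an interval $[0,d]$ with $d>0$. So $a$ is not isolated, and $C$ has the cardinality of the continuum.
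\end{proof}

\section{Application to the generalized graph Fourier mode problem}\label{sec:gfm}

Consider a directed graph on $N$ vertices with weights $w_{ij}\ge0$. Let $Q$ be a positive definite diagonal matrix, and let the columns of $V\in\br^{N\times n}$ be an orthonormal basis of the space of signals that are $Q$-orthogonal to the modes already computed. In \cite[Section 6]{QHYH} the next mode is obtained from Problem $P$ with
\begin{equation}\label{eq:gfm}
T(x)=\sum_{i,j=1}^Nw_{ij}\max\{(Vx)_i-(Vx)_j,\,0\},\qquad B(x)=\|Q^{\frac12}Vx\|.
\end{equation}

We call $T$ \emph{polyhedral} if $T(x)=\max_{s\in I}\ip{a_s}{x}$ with $I$ finite. In this case $\partial T(x)$ is the convex hull of those $a_s$ that attain the maximum \cite[Theorem 3.50]{Beck}, so \emph{only finitely many different sets $\partial T(x)$ occur}. The numerator in \eqref{eq:gfm} is polyhedral: it is the maximum of $\sum_{(i,j)\in J}w_{ij}((Vx)_i-(Vx)_j)$ over all sets $J$ of pairs.

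\subsection{Finiteness of the set of critical points}

Applied to \eqref{eq:gfm}, with $A=Q^{\frac12}V$, the next theorem gives \cite[Theorem 6.1]{QHYH}.

\begin{thm}\label{thm:finite}
Let $T$ be polyhedral and let $B(x)=\|Ax\|$ with $A$ injective. Then Problem $P$ has finitely many critical points with $T(x)>0$. In particular, if $\mathcal N:=\{x\in\cS\mid T(x)=0\}$ is finite, then the set of all critical points is finite.
\end{thm}

\begin{proof}
It suffices to show that two critical points $x,y$ with $0<E(x)\le E(y)$ and $\partial T(x)=\partial T(y)$ coincide. Since $\partial B(x)=\{A^\top Ax/\|Ax\|\}$, we have $E(x)A^\top Ax/\|Ax\|\in\partial T(x)=\partial T(y)$. By \eqref{eq:euler} and the Cauchy--Schwarz inequality,
\[
T(y)=E(x)\frac{\ip{Ax}{Ay}}{\|Ax\|}\le E(x)\|Ay\|\le E(y)\|Ay\|=T(y).
\]
Equality holds throughout, so $Ay$ is a positive multiple of $Ax$. As $A$ is injective and $x,y\in\cS$, we get $x=y$.
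\end{proof}

\subsection{Global sequential convergence of PS-DCA and PSA}

When $\mathcal N$ is finite, Theorems \ref{thm:main} and \ref{thm:finite} recover the convergence of the whole sequence for \eqref{eq:gfm} proved in \cite{QHYH}. There is also a direct argument, which proves more and uses neither Theorem \ref{thm:finite} nor the dichotomy.

\begin{thm}[Finite termination]\label{thm:term}
Let $T$ be polyhedral, and let $\{x^k\}$ be generated by PS-DCA or PSA with $\inf_k\lambda_k>0$. Then there is a critical point $x^*$ of Problem $P$ such that $x^k=x^*$ for all large $k$.
\end{thm}

\begin{proof}
Take a subsequence along which $\partial T(l^k)$ is one fixed closed set $F$ and $v^k\to v^*\in\partial B(0)$. Along it $u^k=e_kv^k-r^k\to e_*v^*$, so $e_*v^*\in F$. Fix any index $k$ of the subsequence. Then $e_*v^*\in\partial T(l^k)$, and Lemma \ref{lem:euler} gives
\[
T(l^k)=e_*\ip{v^*}{l^k}\le e_*B(l^k).
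\]
Thus $e_{k+1}\le E(l^k)\le e_*$, and so $\delta_j=0$ for all $j>k$. For such $j$, \eqref{eq:res} gives $l^j=x^j$ and \eqref{eq:acc} shows that $t^j$ is not accepted. Hence $x^{j+1}=x^j$. This point is critical by Theorem \ref{thm:main}(1).
\end{proof}

\noindent\textbf{Remark 1.} Remarks 1 and 2 of \cite{QHYH} exhibit problems with a continuum of critical points, caused by a disconnected or directed graph or by an $\ell_1$ denominator. Counting critical points cannot give convergence there, but Theorem \ref{thm:term} applies to all of them. Its proof gives no bound on the number of iterations.

\section{Conclusion}\label{sec:concl}

The convergence theorem of \cite{QHYH} follows from Euler's identity and the two estimates \eqref{eq:res} and \eqref{eq:acc}. Criticality of accumulation points needs only $\inf_k\lambda_k>0$; the other bounds on the parameters serve only to make consecutive iterates close. For a polyhedral numerator, and in particular for the graph Fourier mode problem \eqref{eq:gfm} on any graph, the same estimates show that PS-DCA and PSA reach a critical point in finitely many steps and remain there.

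\end{document}
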